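# Minimax Offline Reinforcement Learning with Heavy-Tailed Action Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline reinforcement learning (RL) agent can be misled by actions that are missing from its dataset, and also by actions that appear a few times with lucky outcomes. Penalized Action Noise Injection (PANI), due to Oh and Lee, was designed for the first danger. We ask whether it also handles the second, and find that this depends on the tail of the noise. With Student-t noise, the unmodified PANI objective contains a hidden count-based penalty. For $d$-dimensional actions, smoothness $\beta\le 2$, partial action coverage and $n$ samples per state, we determine the exact exponent of the worst-case regret for every tail index $\nu>0$ with $d+\nu\ge2$. The minimax rate $n^{-\beta/(d+2\beta)}$ is reached, up to logarithms, precisely when $\nu=\beta$. In particular, Cauchy noise is optimal for Lipschitz problems. Gaussian, Laplace and hybrid noise, the three choices studied by Oh and Lee, give at best logarithmic rates however their scale is tuned.

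## 1 Introduction

Offline RL learns a policy from logged transitions, so an overestimated action is never corrected by trying it. The standard theoretical remedy is pessimism, in which each estimated value is lowered by an amount that grows as the supporting data become scarce (Jin et al., 2021; Rashidinejad et al., 2021). This requires counts or uncertainty estimates, which are awkward to obtain for continuous actions.

PANI (Oh and Lee, 2025) uses neither. It perturbs each dataset action, subtracts the squared size of the perturbation from the Bellman target, and fits the critic by least squares. Oh and Lee show that this solves a modified decision process, the noisy action MDP (NAMDP). For finite action sets, they prove that its optimal policy stays near a fixed dataset once the noise is small enough. They argue that heavier tails are helpful, and leave open how to choose the noise scale without prior information.

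Staying near the dataset does not make a policy good, since an action that was tried once and got lucky is itself in the dataset. We therefore ask: *can noise injection alone make a critic distrust rarely seen actions, and how heavy must the tail of the noise be?*

We make three contributions. First, we find an **implicit count penalty** in the NAMDP with Student-t noise, valid for every dataset. Second, we derive a **finite-sample regret bound** under partial action coverage. To our knowledge it is the first for PANI, and it attains the minimax rate up to logarithms. Third, we prove **matching lower bounds**, which show that the tail index must equal the smoothness and that the noise distributions used so far admit no polynomial rate.

## 2 Preliminaries

We consider an MDP with a finite state space $\mathcal S$, actions in $\mathbb R^d$, mean reward $R\in[0,1]$, transition law $P$ and discount $\gamma$. Let $H=1/(1-\gamma)$. We write $B(x,u)$ for a closed Euclidean ball and $\mathbb B=B(0,1)$.

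For $\beta\in(0,1]$, a function is *$(\beta,L)$-smooth* if $|f(a)-f(b)|\le L\|a-b\|^\beta$. For $\beta\in(1,2]$ the requirement is $\|\nabla f(a)-\nabla f(b)\|\le L\|a-b\|^{\beta-1}$. We assume that $R(s,\cdot)$ and $\sum_{s'}P(s'\mid s,\cdot)V(s')$ are $(\beta,L)$-smooth for all $s$ and all $\|V\|_\infty\le1$, where $L\ge1$. For $\beta\le1$ this includes closed convex action sets on which the environment clips actions by projection.

**Offline RL.** At each state $s$ the dataset holds $n$ transitions $(a_i,r_i,s_i')$, all independent, with $r_i\in[0,1]$. The actions are drawn from an unknown distribution $\mu_s$ on $\mathbb B$, which may have atoms and gaps. Only the policy that we compete with has to be covered.

**Definition 2.1 (Coverage).** A stationary policy $\pi$ with actions in $\mathbb B$ is *$C$-covered*, for $C\ge1$, if for all $s$ and $0<u\le u'$,
$$\mathbb E_{x\sim\pi(\cdot\mid s)}\left[\frac{\mu_s(B(x,u'))}{\mu_s(B(x,u))}\right]\le C\,(u'/u)^d .$$
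A ratio with zero denominator is infinite.

The usual condition $\pi(\cdot\mid s)\le C_0\mu_s$ implies this with $C=5^dC_0$ (Lemma C.1). A deterministic policy is covered when each $\mu_s$ has a bounded density that is bounded away from zero near $\pi(s)$.

**Noisy action MDP.** A *noise profile* is a continuous nonincreasing function $K:[0,\infty)\to(0,1]$ with $K(0)=1$. PANI draws a perturbed action $x$ with density proportional to $K(\|x-a_i\|)$ and regresses on the Bellman target minus $\|x-a_i\|^2$. The exact solution is the optimal value function of the NAMDP built from the observed transitions:
$$\hat Q(s,x)=\frac{\sum_iK(\|x-a_i\|)\,\big(y_i-\|x-a_i\|^2\big)}{\sum_iK(\|x-a_i\|)},\qquad y_i=r_i+\gamma\hat V(s_i'),\qquad \hat V(s)=\max_{x\in\mathbb R^d}\hat Q(s,x).\tag{1}$$
Sums run over the transitions at $s$. These equations define a $\gamma$-contraction that preserves $[-H,H]^{\mathcal S}$, the lower bound following from $x=0$. Thus $|\hat V|\le H$ and $|y_i|\le H$. The PANI policy $\hat\pi(s)$ is any maximizer in (1).

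Unless stated otherwise, constants and the symbols $\lesssim,\gtrsim,\asymp$ depend only on $d$, $\beta$ and the tail index $\nu$ introduced below. **Related work** is discussed in Appendix A.

## 3 Motivation

Consider a single state, and drop the constant $\gamma\hat V$. Suppose the action $0$ was played $n-1$ times with reward $1/2$, and a worse action $e_1$ at distance one was played once with reward $1$. Then
$$\hat Q(e_1)-\frac12=\frac{1/2-(n-1)K(1)}{1+(n-1)K(1)} .$$
The lucky sample pays no penalty at its own location. It is held down only by perturbed copies of the other samples that land on it. Small Gaussian noise produces almost no such copies, and the critic then prefers $e_1$ to $0$.

With a heavier tail, an action seen $N$ times, where $nK(1)\ll N\ll n$, loses about $nK(1)/N$ in this way. This has the form of a count penalty. However, the same leakage distorts the values of well-covered actions. It is also unclear whether the effect survives in a general dataset, because a quadratic penalty is weaker than a Lipschitz change in value at short range. The next sections quantify the distortion and show that the effect does survive at the greedy action.

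## 4 Student-t Action Noise Injection

We keep the PANI objective and change only the noise. Given a tail index $\nu>0$ and a scale $\sigma>0$, draw independent $Z\sim\mathcal N(0,I_d)$ and $\chi^2_\nu$, and perturb the action $a$ to $a+\sigma Z/\sqrt{\chi_\nu^2}$. The resulting profile is
$$K_{\nu,\sigma}(u)=\left(1+u^2/\sigma^2\right)^{-(d+\nu)/2}.$$
The case $\nu=1$ is multivariate Cauchy noise. We assume $d+\nu\ge2$ throughout, which is automatic for $d\ge2$.

To keep the expected squared loss finite, perturbed actions outside $B(0,2)$ can be discarded. This leaves the regression function (1) unchanged on that ball, which contains the greedy action for small $\sigma$ by Theorem 5.1.

## 5 Pessimism in the Noisy Action MDP

Our first result is deterministic. It bounds the NAMDP value by a local average of the targets, minus a term inversely proportional to the local sample count.

**Theorem 5.1 (Implicit Count Penalty).** *There are $c_1,c_2,c_3>0$, depending only on $d$ and $\nu$, such that the following holds. Let $\sigma\le1$ and $\rho=c_1\sigma\log(eH/\sigma)\le1$. There is a nonincreasing $W:[0,\infty)\to[0,1]$, vanishing beyond $\rho$, such that for every dataset and every state, the weights $W_i=W(\|\hat\pi(s)-a_i\|)$ have a positive sum $N$ and*
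$$\hat V(s)\le\frac1N\sum_iW_iy_i+c_2\sigma^2-c_3\frac{n\sigma^{d+\nu}}{N}.\tag{2}$$

Since $N>0$, the greedy action is always within $\rho$ of a dataset action. This is a counterpart of Oh and Lee's guarantee that holds for continuous actions and uniformly over datasets.

The proof splits the noise into a light-tailed part and a part that jumps and then starts afresh. At a maximizer of $\hat Q$, optimality lets us remove the second part from the average of the targets while retaining a fixed fraction of its penalty.

The penalty in (2) absorbs the sampling error of the local average, which leads to a regret bound.

**Theorem 5.2 (Regret of Student-t PANI).** *Let $\sigma\le1$, $\delta\in(0,1)$, $\lambda=\min(\nu,\beta)$, $\iota=\log(e|\mathcal S|n/\delta)$ and*
$$\epsilon=CHL\,\sigma^{\lambda}\log^2(eH/\sigma)+\frac{H^2\iota}{n\sigma^{d+\nu}}.$$
*With probability at least $1-\delta$, the following hold at every state.*

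1. *If $\beta\le1$, then $V^\pi-V^{\hat\pi}\lesssim H\epsilon$ for every $C$-covered policy $\pi$.*
2. *For any $\beta\le2$, if some optimal policy is $C$-covered, then $V^*-V^{\hat\pi}\lesssim H^2\epsilon$.*

For Lipschitz problems, Cauchy noise with $\sigma=n^{-1/(d+2)}$ therefore competes with every covered policy at the rate $\tilde O(n^{-1/(d+2)})$. This scale uses no knowledge of $C$, $L$ or the behavior policy. Both theorems are proved in Appendix B.

## 6 Noise Tail Selection

We now show that the trade-off in Theorem 5.2 cannot be avoided. Fix $\gamma,\beta,L$, a bound on $|\mathcal S|$, and $C\ge2\cdot5^d$. Let
$$\mathcal R_n(K)=\sup\ \mathbb E\max_s\big(V^*(s)-V^{\hat\pi}(s)\big),$$
where the supremum is over all MDPs and behavior policies as in Section 2 that have a $C$-covered optimal policy. Three features of the profile limit this regret: its width, its tail height and its volume,
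$$w=\sup\{u\le1:K(u)\ge3/4\},\qquad\kappa=K(1),\qquad v=\int_{\mathbb B}K(\|x\|)\,dx .$$

**Theorem 6.1 (Limits of Any Noise).** *There are constants $n_0,v_0>0$ such that for all $n\ge n_0$ and every noise profile:*

- *(a) $\mathcal R_n(K)\gtrsim w^\beta$;*
- *(b) $\mathcal R_n(K)\gtrsim n\kappa/(nv+\log n)$ if $v\le v_0$;*
- *(c) $\mathcal R_n(K)\gtrsim1/(1+n\kappa)$ if $n\kappa\le\sqrt n/2$.*

*Moreover, every algorithm has worst-case regret $\gtrsim n^{-\beta/(d+2\beta)}$ on this class.*

Part (a) quantifies the merging of modes described by Oh and Lee. Part (b) says that a heavy tail makes the agent prefer a frequently repeated action to a better region that is sampled diffusely. Part (c) says that a light tail makes it trust a lucky action.

### 6.1 Comparison of Distributions

**Corollary 6.2 (Rates).** *With the scale chosen optimally for each $n$, the worst-case regret is as follows for large $n$. The notation $\tilde\Theta$ hides a factor of at most $\log^2n$ and constants depending on the class.*

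| Noise distribution | $\inf_\sigma\mathcal R_n$ |
|---|---|
| Gaussian | $\Omega\big((\log n)^{-\beta/2}\big)$ |
| Laplace, $K(u)=e^{-u/\sigma}$ | $\Omega\big((\log n)^{-\beta}\big)$ |
| Student-t, $\nu>\beta$ | $\tilde\Theta\big(n^{-\beta/(d+\beta+\nu)}\big)$ |
| **Student-t, $\nu=\beta$** | $\tilde\Theta\big(n^{-\beta/(d+2\beta)}\big)$ **(minimax)** |
| Student-t, $\nu<\beta$ | $\tilde\Theta\big(n^{-\nu/(d+2\nu)}\big)$ |
| Hybrid (Oh and Lee, 2025) | $\Omega(1/\log n)$ |

**Hybrid noise.** The hybrid distribution draws its scale log-uniformly, so its density decays like $u^{-d}$ between $\sigma$ and $1$. It thus behaves like the endpoint $\nu=0$. Its tail is too heavy, while the Gaussian and Laplace tails are too light.

**Other shapes.** The optimal tail is not special to the Student-t family.

**Corollary 6.3 (The Tail Is Forced).** *Let $K$ be a noise profile with $\int_{\mathbb R^d}K(\|x\|)dx<\infty$. If some scales $\sigma_n$ give $\mathcal R_n(K(\cdot/\sigma_n))\le n^{-\beta/(d+2\beta)+o(1)}$, then*
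$$\sigma_n=n^{-1/(d+2\beta)+o(1)}\qquad\text{and}\qquad K(u)=u^{-d-\beta+o(1)}\quad\text{as }u\to\infty.$$

The results of this section are proved in Appendix C.

## 7 Conclusion

Action noise with a squared penalty can supply the statistical pessimism that offline RL needs, without explicit counts or a behavior model. The tail of the noise sets the strength of this pessimism, and the optimal tail index equals the smoothness of the problem.

**Limitations.** We analyze the exact NAMDP solution and report no experiments. The lower bounds are worst-case statements, so they do not conflict with the benchmark results of Oh and Lee. We allow partial coverage of actions but sample every state, since (1) uses only the conditional data distribution at a state and cannot register that the state is rare. The penalty has weight one, as in PANI, and a weight that varies with $n$ could change the best tail. We do not claim optimal dependence on $C$, $H$ or $d$, and the case $d=1$, $\nu<1$ is not resolved.

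## References

- A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- L. Caffarelli and L. Silvestre. An extension problem related to the fractional Laplacian. *Communications in PDE*, 2007.
- L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 1998.
- A. Göing-Jaeschke and M. Yor. A survey and some generalizations of Bessel processes. *Bernoulli*, 2003.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.
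- S. Molchanov and E. Ostrovskii. Symmetric stable processes as traces of degenerate diffusion processes. *Theory of Probability and Its Applications*, 1969.
- J. Oh and B.-J. Lee. Offline reinforcement learning with penalized action noise injection. arXiv:2507.02356, 2025.
- D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 2002.
- R. Pathak, C. Ma and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*, 2021.
- A. Shrestha, S. Lee, P. Tadepalli and A. Fern. DeepAveragers: offline reinforcement learning by solving derived non-parametric MDPs. *ICLR*, 2021.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. Wang, A. Krishnamurthy and A. Slivkins. Oracle-efficient pessimism: offline policy optimization in contextual bandits. *AISTATS*, 2024.
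- Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.

# Appendix

## A Related Works

**Averagers with distance penalties.** The NAMDP is an averager in the sense of Gordon (1995), and is close to kernel-based RL (Ormoneit and Sen, 2002). Apart from Oh and Lee (2025), the closest work is the DAC-MDP of Shrestha et al. (2021), which subtracts a distance cost from nearest-neighbor averages. Its guarantee depends on the largest distance to the data over all state-action pairs. Theorem 5.2 needs action coverage only for the comparator.

**Pessimism.** Jin et al. (2021) and Rashidinejad et al. (2021) obtain single-policy guarantees from explicit confidence bounds. The latter also show that choosing the empirically best arm fails, and Theorem 6.1(c) adapts that kind of example. Wang et al. (2024) show that an inverse-propensity regularizer gives a confidence bound up to an additive constant, for a known logging policy with full support. We use the same device to pass from $1/N$ to $1/\sqrt N$. Here, however, the $1/N$ term is produced by the noise.

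**Nonparametric rates.** The rate $n^{-\beta/(d+2\beta)}$ and its two-point lower bound are classical (Tsybakov, 2009). Related rates appear in noisy optimization (Wang et al., 2018) and in policy learning with continuous treatments (Kim and Wang, 2026). Our contribution is to determine which noise lets PANI attain it. Definition 2.1 is a multiscale form of the similarity measure of Pathak et al. (2022). The hybrid profile resembles a truncated Hilbert kernel (Devroye et al., 1998).

**Tools.** The representation of Student-t kernels as hitting distributions goes back to Molchanov and Ostrovskii (1969); see also Caffarelli and Silvestre (2007). The decoupling in Lemma B.3 is the absorbing-state construction of Agarwal et al. (2020).

## B Pessimism in the Noisy Action MDP

### B.1 A Renewal Identity for the Noise

We first work at unit scale. Put
$$k(x)=(1+\|x\|^2)^{-(d+\nu)/2},\qquad\varphi(x)=\|x\|^2k(x),\qquad\psi=k+\varphi=(1+\|x\|^2)^{-(d+\nu-2)/2}.$$
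All three functions are bounded by one, because $d+\nu\ge2$.

**Lemma B.1.** *We have $k=b+g*k$, where $g$ is a nonnegative measure of mass $p<1$, and $b$ is a positive, radially nonincreasing function with $b(x)\lesssim e^{-c\|x\|}$ for some $c>0$.*

*Proof.* Let $Y$ be the Bessel process of dimension $2-\nu$, with generator $\frac12\partial_y^2+\frac{1-\nu}{2y}\partial_y$, stopped at its hitting time $T$ of zero. Started from $y$, the time $T$ has the law of $y^2/\chi_\nu^2$ (Göing-Jaeschke and Yor, 2003). Take $Y_0=1$, and let $X$ be an independent Brownian motion in $\mathbb R^d$ started at $0$. Then $X_T$ has the law of $Z/\sqrt{\chi^2_\nu}$, whose density is $k/\int k$.

Let $E$ be the event that $Y$ reaches $2$ before $0$. Since $Y^\nu$ is a local martingale, optional stopping gives $p:=\mathbb P(E)=2^{-\nu}$. On $E$, let $\tau<T$ be the first return to $1$ after reaching $2$. By the strong Markov property, given $E$, the increment $X_T-X_\tau$ is independent of $X_\tau$ and has the unconditional law of $X_T$. Splitting on $E$ gives $k=b+g*k$ with
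$$g(\cdot)=\mathbb P(X_\tau\in\cdot\,;E),\qquad b(x)=\Big(\int k\Big)\,\mathbb E\Big[(2\pi T)^{-d/2}e^{-\|x\|^2/(2T)};E^c\Big].$$
The identity holds everywhere because all terms are continuous; for $b$ this follows from $\mathbb E\,T^{-d/2}<\infty$. The formula shows that $b$ is positive and radially nonincreasing.

On $E^c$, the time $T$ equals the exit time $\zeta$ of $Y$ from $(0,2)$. From any point of $(0,2)$, the process exits within one unit of time with probability at least $\mathbb P(\chi^2_\nu\ge4)>0$. Hence $\zeta$ has an exponential tail. For $\|x\|\ge1$ we have $t^{-d/2}e^{-\|x\|^2/(2t)}\lesssim e^{-\|x\|^2/(4t)}$ uniformly in $t$. Therefore $b(x)\lesssim e^{-\|x\|/4}+\mathbb P(\zeta>\|x\|)$. For $\|x\|\le 1$, use $b\le k\le1$. ∎

The operator $f\mapsto f-g*f$ thus removes the heavy tail of $k$. The next lemma shows that it preserves the heavy tail of the penalty.

**Lemma B.2.** *There are $\theta,c_2>0$ such that $\varphi-g*\varphi\ge\theta\psi-c_2b$ on $\mathbb R^d$.*

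*Proof.* Let $\theta=(1-p)/3$ and $A_x=\{z:1+\|x-z\|^2\le\theta(1+\|x\|^2)\}$. Since $g*k\le k$,
$$\int_{A_x}\psi(x-z)\,g(dz)\le\theta(1+\|x\|^2)\,(g*k)(x)\le\theta\psi(x).$$
Outside $A_x$, the ratio $\psi(x-z)/\psi(x)$ is at most $\theta^{-(d+\nu-2)/2}$. For fixed $z$ it tends to one as $\|x\|\to\infty$. Dominated convergence gives
$$\limsup_{\|x\|\to\infty}\frac{(g*\psi)(x)}{\psi(x)}\le\theta+p=1-2\theta.$$
So $\psi-g*\psi-\theta\psi$ is nonnegative outside some ball. On that ball it is at least $-1$, while $b$ is bounded away from zero. Hence $\psi-g*\psi\ge\theta\psi-cb$ everywhere for some $c$. Finally, $\varphi-g*\varphi=\psi-g*\psi-b$. ∎

### B.2 The Implicit Count Penalty

*Proof of Theorem 5.1.* Fix $s$, and write $\hat x=\hat\pi(s)$ and $u_i=(\hat x-a_i)/\sigma$. By (1), the bounded function
$$F(x)=\sum_ik\Big(\frac{x-a_i}\sigma\Big)\big(y_i-\hat V(s)\big)-\sigma^2\sum_i\varphi\Big(\frac{x-a_i}\sigma\Big)$$
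is nonpositive and vanishes at $\hat x$. Thus $F(\hat x)-\int F(\hat x-\sigma z)\,g(dz)\ge0$. Lemmas B.1 and B.2 turn this into
$$\sum_ib(u_i)\big(y_i-\hat V(s)+c_2\sigma^2\big)\ge\theta\sigma^2\sum_i\psi(u_i).\tag{3}$$

Each bracket on the left is at most $2H+c_2$, and $b/\psi$ decays exponentially. We can therefore choose $c_1$ so that
$$(2H+c_2)\,b(u)\le\tfrac\theta2\sigma^2\psi(u)\qquad\text{whenever }\|u\|>c_1\log(eH/\sigma).$$
Define $W(\|x\|)=b(x/\sigma)\mathbf 1\{\|x\|\le\rho\}$. This function is nonincreasing and takes values in $[0,1]$. Removing the terms with $\|\hat x-a_i\|>\rho$ from the left of (3) leaves
$$\sum_iW_i\big(y_i-\hat V(s)+c_2\sigma^2\big)\ge\tfrac\theta2\sigma^2\sum_i\psi(u_i)>0.\tag{4}$$

In particular $N>0$, so $\hat x$ is within $\rho\le1$ of $\mathbb B$. It follows that $\|\hat x-a_i\|\le3$ for all $i$, and so
$$\sigma^2\psi(u_i)=\sigma^{d+\nu}\big(\sigma^2+\|\hat x-a_i\|^2\big)^{-(d+\nu-2)/2}\ge10^{-(d+\nu-2)/2}\sigma^{d+\nu}.$$
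Substituting this into (4) and dividing by $N$ proves (2). ∎

### B.3 Regret under Partial Coverage

Let $\bar Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\hat V(s')$ be the true backup of $\hat V$. It is bounded by $H$ in absolute value and is $(\beta,HL)$-smooth, as is $Q^*$. We first control the sampling error.

**Lemma B.3.** *There is a constant $c_4$ such that, with probability at least $1-\delta$, the following hold at every state. For every open or closed ball $A$,*
$$\tfrac12n\mu_s(A)-c_4\iota\le\#\{i:a_i\in A\}\le2n\mu_s(A)+c_4\iota.\tag{5}$$
*For every $x$ and every nonincreasing $f:[0,\infty)\to[0,1]$, with $f_i=f(\|x-a_i\|)$,*
$$\Big|\sum_if_i\big(y_i-\bar Q(s,a_i)\big)\Big|\le c_4H\sqrt{\iota\sum\nolimits_if_i}.\tag{6}$$

*Proof.* Balls have VC dimension $d+1$. Let $\hat\mu_s$ be the empirical action distribution. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) and a union bound over states give
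$$|\hat\mu_s(A)-\mu_s(A)|\lesssim\sqrt{\max\{\hat\mu_s(A),\mu_s(A)\}\,\iota/n}$$
for all $s$ and $A$, with probability at least $1-\delta/2$. This implies (5).

For (6), fix $s$. For $t\in[-H,H]$, let $V^t$ be the fixed point of the operator that follows (1) at all other states and returns $t$ at $s$. Then $V^t\in[-H,H]^{\mathcal S}$ does not depend on the data at $s$. By contraction, $\|V^t-V^{t'}\|_\infty\le|t-t'|$, and by uniqueness, $V^{\hat V(s)}=\hat V$.

Condition on the actions at $s$ and on the data at the other states. Balls cut out at most $(n+1)^{d+1}$ index sets $I$. Apply Hoeffding's inequality to $\sum_{i\in I}(r_i+\gamma V^t(s_i'))$ for each such $I$ and each $t$ in a grid of spacing $H/n$. A union bound over $s$, $I$ and $t$ shows that all deviations are $\lesssim H\sqrt{\iota|I|}$ with probability at least $1-\delta/2$. Passing from the nearest grid point to $t=\hat V(s)$ changes a deviation by at most $2H|I|/n$. Hence
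$$\Big|\sum_{i\in I}\big(y_i-\bar Q(s,a_i)\big)\Big|\lesssim H\sqrt{\iota|I|}.$$
Each set $I_z=\{i:f_i>z\}$ is cut out by a ball, and $\int_0^1|I_z|\,dz=\sum_if_i$. Integrating over $z$ and applying Jensen's inequality gives (6). ∎

*Proof of Theorem 5.2.* If $\rho>1$, then $\epsilon\gtrsim H$ and there is nothing to prove. Assume $\rho\le1$ and work on the event of Lemma B.3.

*Step 1: an upper bound on $\hat V$.* Apply (6) with $f=W$ in (2), and use
$$c_4H\sqrt{\frac\iota N}-\frac{c_3n\sigma^{d+\nu}}N\le\frac{c_4^2H^2\iota}{4c_3n\sigma^{d+\nu}}\qquad\text{for all }N>0.$$
Since $\sigma^2\le\sigma^\lambda$, this gives $\hat V(s)\le N^{-1}\sum_iW_i\bar Q(s,a_i)+c\epsilon$. So some dataset action $\tilde a_s$ satisfies
$$\|\tilde a_s-\hat\pi(s)\|\le\rho,\qquad\hat V(s)\le\bar Q(s,\tilde a_s)+c\epsilon.\tag{7}$$

*Step 2: a lower bound on $\hat V$.* Suppose $x\in\mathbb B$ and $t\le H$ satisfy
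$$\bar Q(s,a)\ge t-2HL\|a-x\|^\beta\qquad\text{for all }a.\tag{8}$$
Put $m_j=\mu_s(B(x,2^j\sigma))$ and $J=\lceil\log_2(2/\sigma)\rceil$, so that $m_J=1$. We claim that
$$t-\hat V(s)\lesssim\Gamma_s(x):=HL\sigma^\beta\sum_{j=0}^J2^{j(\beta-d-\nu)}\frac{m_j}{m_0}+H\sqrt{\frac\iota{nm_0}}.\tag{9}$$

If $nm_0<4c_4\iota$, the claim follows from $t-\hat V(s)\le2H$. Otherwise, write $K_i=K_{\nu,\sigma}(\|x-a_i\|)$. By (5), we have $\sum_iK_i\gtrsim nm_0$, and $B(x,2^j\sigma)$ contains at most $3nm_j$ dataset actions. Also $\|x-a_i\|^2\le4\|x-a_i\|^\beta$. Combining $\hat V(s)\ge\hat Q(s,x)$ with (6) and (8) yields
$$t-\hat V(s)\lesssim HL\,\frac{\sum_iK_i\|x-a_i\|^\beta}{\sum_iK_i}+H\sqrt{\frac{\iota}{\sum_iK_i}}.$$
If $j\ge0$ is the least index with $a_i\in B(x,2^j\sigma)$, then $K_i\|x-a_i\|^\beta\lesssim\sigma^\beta2^{j(\beta-d-\nu)}$. Summing over $j$ proves (9).

For a $C$-covered $\pi$ we have $\mathbb E_\pi[m_j/m_0]\le C2^{jd}$. Taking $j=J$ gives $\mathbb E_\pi[1/m_0]\lesssim C\sigma^{-d}$. Therefore
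$$\mathbb E_{x\sim\pi(\cdot\mid s)}\Gamma_s(x)\lesssim CHL\sigma^\lambda(J+1)+H\sqrt{\frac{C\iota}{n\sigma^d}}\lesssim\epsilon.\tag{10}$$
The last step holds because the second term is the geometric mean of $C\sigma^\nu$ and $H^2\iota/(n\sigma^{d+\nu})$.

*Step 3: part 1.* Let $\beta\le1$. Since $HL\rho^\beta\lesssim\epsilon$, smoothness and (7) give $\hat V(s)\le\bar Q(s,\hat\pi(s))+c\epsilon$. Iterating the true Bellman operator of $\hat\pi$ yields $\hat V\le V^{\hat\pi}+cH\epsilon$. Condition (8) holds with $t=\bar Q(s,x)$, so (9) and (10) give $\mathbb E_\pi\bar Q(s,x)\le\hat V(s)+c\epsilon$. Iterating the operator of $\pi$ yields $V^\pi\le\hat V+cH\epsilon$. Adding the two bounds proves part 1.

*Step 4: part 2.* Let $\Delta_s(a)=V^*(s)-Q^*(s,a)\ge0$ and $D=\|\hat V-V^*\|_\infty$, so that $|\bar Q-Q^*|\le\gamma D$. For every $\beta\le2$, smoothness gives
$$\Delta_s(a+h)\le\Delta_s(a+h)+\Delta_s(a-h)\le2\Delta_s(a)+2HL\|h\|^\beta.\tag{11}$$
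Almost every action $x$ of an optimal policy has $\Delta_s(x)=0$. For such $x$, (11) shows that (8) holds with $t=V^*(s)-\gamma D$. Then (7), (9) and (10) give
$$V^*(s)-\gamma D-c\epsilon\le\hat V(s)\le V^*(s)-\Delta_s(\tilde a_s)+\gamma D+c\epsilon.$$
Thus $D\le\gamma D+c\epsilon$, so $D\lesssim H\epsilon$ and $\Delta_s(\tilde a_s)\lesssim H\epsilon$. By (11) and (7), $\Delta_s(\hat\pi(s))\lesssim H\epsilon$ at every state. Summing these discounted gaps along a trajectory of $\hat\pi$ proves part 2. ∎

## C Noise Tail Selection

### C.1 Lower Bounds for an Arbitrary Profile

The following lemma verifies coverage in our examples.

**Lemma C.1.** *If $\pi(\cdot\mid s)\le C_0\mu_s$ for all $s$, then $\pi$ is $5^dC_0$-covered.*

*Proof.* By Fubini's theorem, the expectation in Definition 2.1 is at most
$$C_0\int\mu_s(da)\int_{B(a,u')}\frac{\mu_s(dx)}{\mu_s(B(x,u))}.$$
Partition $B(a,u')$ into at most $(5u'/u)^d$ sets of diameter at most $u$. Each set contributes at most one to the inner integral. ∎

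All examples have a single state. The term $\gamma\hat V$ is then a constant in $\hat Q$, which we drop, and the regret is at least $\max R-R(\hat\pi)$. We compare values of $\hat Q$ only inside $\mathbb B$. The bounds therefore hold for a maximizer over any set containing $\mathbb B$, whatever the noise density is outside $\mathbb B$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and vanishes outside $\mathbb B$. A *bump* at $z$ with radius $h\le1$ and height $\eta$ is the function $\eta\,\phi((\cdot-z)/h)$. By scaling, there is $c_0\in(0,1/4]$ such that it is $(\beta,1/2)$-smooth whenever $\eta\le c_0h^\beta$.

*Proof of Theorem 6.1.* **(a)** Let $h=w/3$, and let $\mu$ be uniform on the two points $\pm he_1$. The reward is noiseless and consists of a bump at each point, of radius $h/4$ and height $c_0(h/4)^\beta$. The policy $\mu$ is optimal and covered.

All observed rewards are equal, so $\hat\pi$ minimizes the average penalty in (1). This penalty is $h^2$ at the origin. For large $n$, with probability at least $1/2$, each point is sampled at least $2n/5$ times.

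If $x$ is within $h/4$ of one point, its distance to the other lies in $[7h/4,9h/4]$, where $K\ge3/4$. The other point's share of the total weight is then at least
$$\frac{(2/5)(3/4)}{(2/5)(3/4)+3/5}=\frac13.$$
The penalty at $x$ is thus at least $\frac13(7h/4)^2>h^2$. So $\hat\pi$ misses both bumps, and the regret is $\gtrsim w^\beta$.

**(b)** Let $\omega=n\kappa/(nv+\log n)$. Monotonicity of $K$ gives $\kappa\lesssim v$, so $\omega\lesssim1$. Put $z=-\frac34e_1$ and
$$\mu=\tfrac12\mathrm{Unif}(B(z,1/8))+\tfrac14\delta_0+\tfrac14\delta_{e_1}.$$
The reward is a noiseless bump at $z$ with radius $1/4$ and a height $\eta$ chosen below. The uniform policy on $B(z,1/8)$ is optimal and is covered by Lemma C.1.

Work on the event (5) with $\delta=1/2$. For large $n$, each atom is sampled at least $n/9$ times. Let $x\in B(z,1/4)$. The samples from the uniform component lie within $3/8$ of $x$, and both atoms are at distance at least $1/2$. Integrating (5) over the level sets of $K(\|x-\cdot\|)\mathbf 1_{B(x,3/8)}$ shows that the uniform samples have total weight $\lesssim nv+\log n$.

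Since $\|x\|\le1$, the atom at $0$ has weight at least $n\kappa/9$. The atoms therefore hold a share $\gtrsim\omega$ of the weight, and each of their samples carries a penalty of at least $1/4$. Hence $\hat Q(x)\le\eta-3c'\omega$ for a small constant $c'$. We take $c'$ small enough that $\eta=c'\omega$ is an admissible height.

Every sample not at $e_1$ is at a distance in $[1,2]$ from $e_1$. Thus
$$\hat Q(e_1)\ge-\frac{4n\kappa}{n/9}=-36\,\omega\Big(v+\frac{\log n}n\Big)\ge-c'\omega$$
when $v_0$ is small and $n_0$ is large. So $\hat\pi$ misses the bump, and the regret is at least $c'\omega$.

**(c)** Let $m=\max(m_0,n\kappa)$ for a large constant $m_0$. For large $n$ we have $m^2\le n/2$. The behavior policy plays $e_1$ with probability $m^2/n$ and plays $0$ otherwise. The mean reward is $1/2-1/m$ plus a bump at $0$ of radius $1/4$ and height $1/m$. Rewards are noiseless at $0$ and Bernoulli at $e_1$. The optimal policy $\delta_0\le2\mu$ is covered.

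The sum $M=\sum_i\mathbf 1\{a_i=e_1\}(r_i-1/2)$ has mean $-m$ and variance $m^2/4-m^2/n\ge m^2/9$. Its centered terms are independent and bounded by one. The Berry–Esseen theorem gives
$$\mathbb P(M>m)\ge\mathbb P(\mathcal N(0,1)>6)-O(1/m),$$
which is bounded away from zero when $m_0$ is large. On this event, the numerator of $\hat Q(e_1)-1/2$ is at least $M-n\kappa>0$. For $\|x\|\le1/4$, every penalized target is at most $1/2$, because $1-(3/4)^2<1/2$. So $\hat\pi$ misses the bump, and the regret is at least $1/m$.

**Every algorithm.** Let $\mu$ be uniform on $\mathbb B$. By convexity of $\mathbb B$, every deterministic policy in $\mathbb B$ is $1$-covered. Put $h=n^{-1/(d+2\beta)}$. Consider Bernoulli rewards whose mean is $1/2$ plus one bump of radius $h$ and height $c_0h^\beta$, placed at either $e_1/2$ or $-e_1/2$.

For large $n$ the two bumps are disjoint, and the two data distributions have divergence $\mathrm{KL}\lesssim nh^{d+2\beta}=1$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). In one of the two problems, the learned action therefore misses the bump with probability $\gtrsim1$, giving regret $\gtrsim h^\beta$. ∎

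### C.2 Rates for Specific Distributions

*Proof of Corollary 6.2.* Every family in the table has $w\gtrsim\min(\sigma,1)$; for hybrid noise this is checked below. By (a), the regret is bounded away from zero when $\sigma$ exceeds any fixed constant. We may thus assume that $\sigma$ is small.

*Student-t.* Let $\sigma_n=n^{-1/(d+\nu+\lambda)}$. Part 2 of Theorem 5.2, with $\sigma=\sigma_n$ and $\delta=1/n$, gives $\mathcal R_n=O(\sigma_n^\lambda\log^2n)$.

For the lower bound, note that $\kappa\asymp\sigma^{d+\nu}$ and $v\lesssim\sigma^d$. If $\sigma\le\sigma_n$, then $n\kappa\lesssim\sigma_n^{-\lambda}=o(\sqrt n)$, and (c) gives $\mathcal R_n\gtrsim\sigma_n^\lambda$. If $\sigma>\sigma_n$, then $n\sigma^d\ge\log n$ for large $n$. Parts (a) and (b) then give $\mathcal R_n\gtrsim\max(\sigma^\beta,\sigma^\nu)\ge\sigma_n^\lambda$.

*Gaussian and Laplace.* Here $\kappa=e^{-1/(2\sigma^2)}$ and $\kappa=e^{-1/\sigma}$, respectively. If $\kappa\le1/n$, then (c) gives constant regret. Otherwise $\sigma\ge(2\log n)^{-1/2}$ in the Gaussian case and $\sigma\ge1/\log n$ in the Laplace case, and (a) gives the claim.

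*Hybrid.* For the action box $[-1,1]^d\supseteq\mathbb B$ and $\sigma\in(0,1)$, the hybrid density at a point of the box at distance $u$ from the dataset action is proportional to
$$G(u)=\int_\sigma^1\Big[t\,2^{-d}+(1-t)(2\pi t^2)^{-d/2}e^{-u^2/(2t^2)}\Big]\frac{dt}t .$$
Since $G(u)\ge e^{-u^2/(2\sigma^2)}G(0)$, the profile $K=G/G(0)$ has $w\gtrsim\sigma$.

For $\sigma\le1/4$ and $u\le1$, put $\bar u=\max(\sigma,u)$. Then $G(u)\asymp\bar u^{-d}$. Indeed, the Gaussian part is $\lesssim\min(\sigma^{-d},u^{-d})$ and the uniform part is bounded, which gives the upper bound. For the lower bound, integrate over $[\bar u,2\bar u]$ if $\bar u\le1/4$, and use the uniform part otherwise.

It follows that $\kappa\asymp\sigma^d$ and $v\asymp\sigma^d\log(1/\sigma)$. If $n\sigma^d\le1$, then (c) gives constant regret. Otherwise (b) gives
$$\mathcal R_n\gtrsim\frac{n\sigma^d}{n\sigma^d\log(1/\sigma)+\log n}\gtrsim\frac1{\log n}.\qquad∎$$

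*Proof of Corollary 6.3.* Let $h=n^{-1/(d+2\beta)}$, so that $\mathcal R_n\le h^{\beta-o(1)}$. Constants may now depend on $K$. The scaled profile has $w\asymp\min(\sigma_n,1)$, $v\lesssim\sigma_n^d$ and $\kappa=K(1/\sigma_n)$.

Part (a) gives $\sigma_n\le h^{1-o(1)}$, and hence $v\le h^{d-o(1)}$. Part (b) therefore applies and yields
$$\kappa\lesssim\mathcal R_n\cdot\Big(v+\frac{\log n}n\Big)\le h^{d+\beta-o(1)}.\tag{12}$$
Since $n^{-1/2}=h^{d/2+\beta}$, part (c) also applies. It gives $n\kappa\ge h^{-\beta+o(1)}$, so $\kappa=h^{d+\beta+o(1)}$.

The first inequality in (12) now forces $v+(\log n)/n\ge h^{d+o(1)}$. The term $(\log n)/n$ is negligible at this order, so $\sigma_n=h^{1+o(1)}$.

We have shown that $K(u_n)=u_n^{-d-\beta+o(1)}$ along $u_n=1/\sigma_n$, where $u_n\to\infty$ and $\log u_{n+1}/\log u_n\to1$. For large $u$, let $n$ be the last index with $u_n\le u$. Then $K(u_{n+1})\le K(u)\le K(u_n)$, which gives $K(u)=u^{-d-\beta+o(1)}$. ∎
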